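\documentclass[aps,pre,onecolumn,amssymb,amsmath,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rw}{\rho_{\rm w}}

\begin{document}
\title{Extremal properties of the semicircle and circular laws in dense networks with random weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Degree fluctuations can destroy the Wigner semicircle law in dense networks, and they raise the kurtosis of the spectral density. We show that the latter fact is one instance of a general extremal principle. Consider an arbitrary graph with mean degree $c$ and i.i.d.\ weights having vanishing first and third moments and a finite fourth moment. Up to an error whose mean vanishes as $c\to\infty$, uniformly over all graphs, the squared eigenvalues of the rescaled adjacency matrix majorize those of the semicircle law. Equality in a single nontrivial convex test forces the degrees to concentrate. We construct a martingale that transports the squared semicircle law of the same variance to any nondegenerate dense limit, and we deduce sharp bounds on the height of the spectral density and on the size of its support. The principle extends to unweighted locally tree-like networks and to centred, weakly correlated Gaussian matrices, with the Marchenko--Pastur law as the extremal law in the rectangular case. For directed networks with independent weights of the same kind, the circular law asymptotically maximizes the mean absolute moments of order $0<\gamma\le2$. In particular, the eigenvalues carry on average at most half of the squared Frobenius norm as $c\to\infty$.
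\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of the adjacency matrix control the linear stability and the relaxation of systems coupled through a network. When each node has many neighbours, it is tempting to replace this matrix by one with identically distributed entries. The replacement predicts the semicircle law for undirected networks and the circular law for directed ones. One would like to know when the prediction is wrong, and in which direction it errs.

Metz and Silva \cite{MS} studied this question for the configuration model, in the limit where the mean degree $c$ diverges after the number of nodes. The limiting density depends on the degree distribution, in agreement with a theorem of Dembo, Lubetzky and Zhang \cite{DLZ}. It can diverge at the origin and have unbounded support \cite{MS,SM}. Metz and Silva also found that the kurtosis of the spectrum tends to $2(1+\lim\sigma^2/c^2)$, where $\sigma^2$ is the variance of the degrees. The semicircle law has kurtosis $2$, so at the level of the fourth moment heterogeneity acts in one direction only.

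Networks with degree correlations, communities or spatial structure have a much wider range of spectra. Their dense limits are governed by a system of equations with one unknown per node, whose solutions can develop gaps and cusps \cite{AEK1}. The conditions for convergence to the semicircle law are well understood \cite{GNT,Chin}, and some comparisons are available when this law fails. The even moments are sums of tree densities \cite{Zhu}, which are smallest for regular graphs \cite{Sidorenko}. The spectral edge is bounded below in terms of the mean degree \cite{Hoory,Rahman}; see Ref.~\cite{DM} for a recent comparison with typical irregular graphs. There is also a variational formula for the determinant \cite{MaiSp}. These results concern particular test functions. To our knowledge, no order relation between the whole spectral density of a general network and the semicircle law has been established. For directed networks the limiting equations are known \cite{CHNR,AEK3}, but the spectrum can change drastically when a small block of variances is modified \cite{HS}.

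In this work we prove such an order relation, with no assumption on the structure of the graph. The weights are i.i.d., with vanishing first and third moments and a finite fourth moment. We show that in the dense limit the semicircle law minimizes the average of \emph{every} convex function of $\lambda^2$. Equivalently, for every fraction $s$, the largest $sN$ of the $N$ squared eigenvalues add up to at least their semicircle value. At finite $c$ the error is of order $1/c$ for smooth functions, which is optimal, and at most of order $c^{-1/4}$ for the partial sums (Theorem~\ref{thm:finite}). Behind these inequalities lies an explicit martingale coupling, which also limits how high and how narrow a limiting density can be (Theorem~\ref{thm:limit}). Equality for one nontrivial convex function of at most linear growth already implies the semicircle law (Theorem~\ref{thm:equal}). For directed networks we prove that Schur's inequality $\sum_\alpha|\lambda_\alpha|^2\le\sum_{ij}|X_{ij}|^2$ improves on average by the factor $1/2+O(c^{-1/7})$, and that the circular law is extremal for all lower absolute moments as well (Theorem~\ref{thm:dir}).

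Several tools come from earlier work. The resolvent bound of Lemma~\ref{lem:disk} is a form of the bound on the saturated self-energy operator of Ajanki, Erd\H os and Kr\"uger \cite{AEK1,AEK2}, who use it to prove regularity. Our observation is that this bound makes the spectral density analytically subordinate to the semicircle law. The passage from a subordination function to a Markov kernel is classical \cite{SW,Biane,LM}. The finite-$c$ estimate uses the interpolation of Bandeira, Boedihardjo and van Handel \cite{BBvH}, with a bound that does not involve the maximal degree. The directed case needs a separate convexity argument, in the spirit of the entropy proofs of inequalities for irregular graphs \cite{Hoory}.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:dense} compares a finite network with the solution of its resolvent equation. Section~\ref{sec:ext} proves the extremal property of the semicircle law, and section~\ref{sec:equal} treats the case of equality. Directed networks are the subject of section~\ref{sec:dir}. Section~\ref{sec:final} discusses what remains open.

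\section{The adjacency matrix of weighted networks}\label{sec:def}

Let $C_{ij}=C_{ji}\in\{0,1\}$, with $C_{ii}=0$, describe a simple graph on $N$ nodes. We write $K_i=\sum_jC_{ij}$ for the degrees, $c=N^{-1}\sum_iK_i$ for their mean, and $\kappa_i=K_i/c$. We always assume $c\ge1$. The graph is otherwise arbitrary, and a random graph is treated by conditioning on it. The edges carry i.i.d.\ real weights $J_{ij}=J_{ji}$ such that
\begin{equation}
\E J=\E J^3=0,\qquad \E J^2=1,\qquad J_4:=\E J^4<\infty . \label{weights}
\end{equation}
Random signs and Gaussian weights are examples. The law of $J$ is kept fixed in all limits. The adjacency matrix and its empirical spectral measure are
\begin{equation}
A_{ij}=\frac{C_{ij}J_{ij}}{\sqrt c},\qquad \rho_N=\frac1N\sum_{\alpha=1}^N\delta_{\lambda_\alpha}.
\end{equation}
The mean measure $\E\rho_N$ has second moment one, as does the semicircle law $\rw(d\lambda)=(2\pi)^{-1}\sqrt{(4-\lambda^2)_+}\,d\lambda$. A \emph{dense limit} is any weak limit of $\E\rho_N$ along a sequence of graphs with $c\to\infty$. No relation between $c$ and $N$ is imposed.

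For $0\le s\le1$ we define
\begin{equation}
\Lambda_N(s)=\inf_{t\ge0}\Big\{st+\int(\lambda^2-t)_+\,d\rho_N\Big\}. \label{Lambda}
\end{equation}
When $sN$ is an integer, $N\Lambda_N(s)$ is the sum of the $sN$ largest squared eigenvalues. We denote by $\Lambda_{\rm w}$ the same quantity for $\rw$.

We measure smoothness as follows. If $f^{(4)}(\lambda)=\int e^{it\lambda}\,n(dt)$ for a finite complex measure $n$, then $\|f\|_*$ is the total variation of $n$. For instance,
\begin{equation}
\|\lambda^4\|_*=24,\qquad \|\ln(\lambda^2+\eta^2)\|_*=12\,\eta^{-4}. \label{norms}
\end{equation}
The second value follows from $2\lambda/(\lambda^2+\eta^2)=2\int_0^\infty e^{-\eta t}\sin(t\lambda)\,dt$.

\section{The dense limit of the spectral density}\label{sec:dense}

We write the resolvent equation in matrix form, so that it covers all the models below. Let $A_0,A_1,\dots,A_K$ be Hermitian $N\times N$ matrices and put $\cS(M)=\sum_{k\ge1}A_kMA_k$. We use three known facts.

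First, for $\im z>0$ the equation
\begin{equation}
M^{-1}=z-A_0-\cS(M) \label{dyson}
\end{equation}
has a unique solution $M(z)$ whose imaginary part is negative definite \cite{HFS}.

Second, let $W_k$ be independent $d\times d$ matrices from the Gaussian unitary ensemble, with entries of variance $1/d$, and set
\begin{equation}
Y=A_0\otimes1+\sum_{k\ge1}A_k\otimes W_k. \label{block}
\end{equation}
As $d\to\infty$, the normalized partial trace of $\E(z-Y)^{-1}$ over the second factor converges to $M(z)$ \cite{HT}. In particular, $M$ is analytic, and the mean spectral measure of $Y$ converges to a compactly supported probability measure $\mu$ with $\int\mu(d\lambda)/(z-\lambda)=N^{-1}\Tr M(z)$.

Third, if $A_0=0$, then $\mu$ is symmetric, has variance $N^{-1}\Tr\cS(1)$, and is supported in $|\lambda|\le2\|\cS(1)\|^{1/2}$ (see Ref.~\cite{BBvH}).

For a network we take one matrix $A_k=(E_{ij}+E_{ji})/\sqrt c$ per edge, where $E_{ij}$ are the matrix units. If $A_0=0$, the law of $Y$ is invariant under conjugation by diagonal sign matrices in the first factor. Hence $M$ is diagonal, and its entries $g_i$ solve
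\begin{equation}
\frac1{g_i}=z-\sum_js_{ij}g_j,\qquad s_{ij}=\frac{C_{ij}}c. \label{qve}
\end{equation}
Each $g_i$ is the Cauchy transform of a probability measure $\mu_i$, and $\mu=N^{-1}\sum_i\mu_i$. Expanding Eq.~(\ref{qve}) in powers of $1/z$ gives
\begin{equation}
\int\lambda^2d\mu_i=\kappa_i,\qquad\int\lambda^4d\mu=\frac2N\sum_i\kappa_i^2. \label{kurt}
\end{equation}
The second identity is the kurtosis formula of Ref.~\cite{MS}. The next lemma shows that $\mu$ approximates the spectrum of the network, however large its hubs are.

\begin{lemma}\label{lem:compare}
Let $\|f\|_*<\infty$.

(a) If $X=A_0+\sum_{k\ge1}\xi_kA_k$ with independent standard Gaussian $\xi_k$, then
\begin{equation}
\Big|\E\Tr f(X)-N\!\int\! f\,d\mu\Big|\le\frac{\Delta\|f\|_*}{12},\qquad\Delta=\sum_{k,l\ge1}(\Tr A_kA_l)^2 .
\end{equation}

(b) For a network with weights obeying Eq.~(\ref{weights}), any deterministic Hermitian $A_0$, and the corresponding $\mu$,
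\begin{equation}
\Big|\frac1N\E\Tr f(A_0+A)-\int\! f\,d\mu\Big|\le\frac{J_4\|f\|_*}{3c}.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat $f(\lambda)=e^{it\lambda}$, for which $\|f\|_*=t^4$. Indeed, the resulting bound shows that the two measures have the same moments up to order three. A general $f$ is a cubic polynomial plus
\[
\int t^{-4}\Big[e^{it\lambda}-\sum_{j\le3}\frac{(it\lambda)^j}{j!}\Big]n(dt),
\]
where the integrand is extended by continuity to $t=0$ and is bounded by $\lambda^4/24$. Fubini's theorem then gives the general case.

(a) Let $D_k$ be independent $d\times d$ diagonal matrices with standard Gaussian entries. Put
\[
Z^1=\sum_kA_k\otimes D_k,\qquad Z^0=\sum_kA_k\otimes W_k,\qquad Y_\tau=A_0\otimes1+\sqrt\tau\,Z^1+\sqrt{1-\tau}\,Z^0 .
\]
Then $Y_1$ is a direct sum of $d$ copies of $X$, and $Y_0$ is the matrix in Eq.~(\ref{block}).

For $e=0,1$, expand $Z^e=\sum_\beta\xi^e_\beta B^e_\beta$ in independent standard Gaussians. The $B^1_\beta$ are the matrices $A_k\otimes E_{aa}$. The $B^0_\beta$ are the matrices $A_k\otimes F/\sqrt d$, where $F$ runs over an orthonormal basis of the Hermitian $d\times d$ matrices. The tensors $\mathcal K^e=\sum_\beta B^e_\beta\otimes B^e_\beta$ therefore have Hilbert--Schmidt norms
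\[
\|\mathcal K^1\|=\sqrt{d\Delta},\qquad\|\mathcal K^0\|=\sqrt\Delta .
\]
Gaussian integration by parts and Duhamel's formula give
\begin{equation}
\frac{d}{d\tau}\E\Tr e^{itY_\tau}=\frac{t^2}2\int_0^1ds\sum_{e=0,1}(-1)^e\sum_\beta\E\Tr\big(B^e_\beta\,U B^e_\beta\,V\big), \label{interp}
\end{equation}
with $U=e^{istY_\tau}$ and $V=e^{i(1-s)tY_\tau}$. The law of $Y_\tau$ is invariant under conjugation by signed permutations of the second factor, so $\E U=\bar U\otimes1$ and $\E V=\bar V\otimes1$. If $U$ and $V$ are replaced by their means, both sums over $\beta$ equal $d\sum_k\Tr(A_k\bar UA_k\bar V)$, and they cancel.

Only the covariances between entries of $U$ and $V$ remain. We use the identity
\[
\E FG-\E F\,\E G=\int_0^1\E\,\nabla F(\xi)\cdot\nabla G(\xi^{u})\,du ,
\]
where $\xi$ and $\xi^u$ are standard Gaussian vectors with correlation $u$. By Duhamel's formula, the contribution of each $e$ is $s(1-s)t^2$ times an average, up to sign, of expressions
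\[
\sum_{\beta,\beta'}\Tr\big(B^e_\beta U_1B_{\beta'}U_2B^e_\beta U_3B_{\beta'}U_4\big).
\]
Here the $U_j$ are unitary and do not depend on $\beta,\beta'$, while $\sum_{\beta'}B_{\beta'}\otimes B_{\beta'}=\tau\mathcal K^1+(1-\tau)\mathcal K^0$. In this expression each of the four indices of $\mathcal K^e$ is joined, through a unitary matrix, to one of the four indices of $\tau\mathcal K^1+(1-\tau)\mathcal K^0$. The Cauchy--Schwarz inequality bounds it by $\|\mathcal K^e\|\sqrt{d\Delta}$. Thus Eq.~(\ref{interp}) is at most $t^4(d+\sqrt d)\Delta/12$ in modulus. We integrate over $\tau$, divide by $d$ and let $d\to\infty$.

(b) There are $Nc/2$ edges, so $\Delta=2N/c$. We replace the weights by Gaussians one at a time, following Lindeberg. By Duhamel's formula and H\"older's inequality, the fourth derivative of $\Tr e^{it(A_0+A)}$ in one weight is at most $t^4\Tr A_k^4=2t^4/c^2$ in modulus. The first three moments match, so the replacements change the normalized trace by at most $(J_4+3)t^4/(24c)$ in total. Part (a) adds $t^4/(6c)$. Finally, $J_4+7\le8J_4$.
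\end{proof}

In particular, the dense limits are exactly the weak limits of the measures $\mu$ defined by Eq.~(\ref{qve}) along graphs with $c\to\infty$.

\section{The extremal property of the semicircle law}\label{sec:ext}

For a probability measure $P$ on $[0,\infty)$, which will be a law of squared eigenvalues, we define
\begin{equation}
\omega_P(\zeta)=\int\frac{x\,P(dx)}{\zeta-x},\qquad\zeta\in\mathbb C\setminus[0,\infty).
\end{equation}
Let $\pi_y$ be the Marchenko--Pastur law with mean one and ratio $y\in(0,1]$. In particular, $\pi_1$ is the law of $\lambda^2$ under $\rw$. The measure $x\,\pi_y(dx)$ is a semicircle law with centre $1+y$ and variance $y$. Therefore $\omega_{\pi_y}(\zeta)$ is the unique root of
\begin{equation}
\zeta=\frac{(1+\omega)(1+y\omega)}{\omega} \label{mp}
\end{equation}
in the disk $|\omega|<y^{-1/2}$. We first show that the transform of every solution of Eq.~(\ref{dyson}) with $A_0=0$ stays in such a disk, and then draw the consequences.

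\subsection{A bound on the resolvent}

We call Eq.~(\ref{dyson}) \emph{bipartite} if $A_0=0$ and
\[
A_k=\begin{pmatrix}0&B_k\\B_k^*&0\end{pmatrix},
\]
with blocks $B_k$ of size $n_1\times n_2$, $n_1\le n_2$. Then $M$ is block diagonal, by the symmetry $W_k\to-W_k$. With $B=\sum_kB_k\otimes W_k$, the upper left block of $(z-Y)^{-1}$ is $z(z^2-BB^*)^{-1}$.

\begin{lemma}\label{lem:disk}
Let $A_0=0$ and let $P$ be the law of $\lambda^2$ under $\mu$. Then $|\omega_P|\le1$. In the bipartite case, the limiting mean spectral measure $P'$ of $BB^*$ satisfies $|\omega_{P'}|\le(n_2/n_1)^{1/2}$.
\end{lemma}

\begin{proof}
Write $\zeta=z^2$ with $\im z>0$, and put $H=-\im M>0$. The imaginary part of Eq.~(\ref{dyson}) gives $H=M[\im z+\cS(H)]M^*$. The matrices $T_k=H^{-1/2}MA_kH^{1/2}$ thus obey
\begin{equation}
\sum_kT_kT_k^*=H^{-1/2}M\cS(H)M^*H^{-1/2}\le1. \label{contraction}
\end{equation}
Since $\mu$ is symmetric,
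\[
N\omega_P(z^2)=\Tr(zM-1)=\Tr M\cS(M)=\sum_k\Tr T_k^2 .
\]
The first claim follows from $|\Tr T_k^2|\le\Tr T_kT_k^*$.

In the bipartite case $T_k$ has only two nonzero blocks, $T_k'$ in the upper right and $T_k''$ in the lower left. Taking the trace over the upper left block gives $n_1\omega_{P'}(z^2)=\sum_k\Tr T_k'T_k''$. By Eq.~(\ref{contraction}), $\sum_k\Tr T_k'T_k'^*\le n_1$ and $\sum_k\Tr T_k''T_k''^*\le n_2$. The Cauchy--Schwarz inequality yields $n_1|\omega_{P'}|\le\sqrt{n_1n_2}$.
\end{proof}

\subsection{A martingale between spectral densities}

\begin{lemma}\label{lem:mart}
Let $P$ be a probability measure on $[0,\infty)$ with mean one, and suppose that $|\omega_P|\le y^{-1/2}$ for some $y\in(0,1]$. There are probability measures $k_x$ on $[0,\infty)$, $x>0$, such that
\begin{equation}
P=\int k_x\,\pi_y(dx),\qquad\int u\,k_x(du)=x. \label{mart}
\end{equation}
Consequently $\int\varphi\,dP\ge\int\varphi\,d\pi_y$ for every convex $\varphi$. Moreover, every Borel set $I$ of Lebesgue measure $|I|$ satisfies
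\begin{equation}
\int_Ix\,P(dx)\le\int_{|x-1-y|\le|I|/2}x\,\pi_y(dx). \label{iso}
\end{equation}
\end{lemma}

\begin{proof}
Write $\omega=\omega_P$. This function is not constant, so $|\omega|<y^{-1/2}$ by the maximum principle. Define
\begin{equation}
\Psi(\zeta)=\frac{[1+\omega(\zeta)][1+y\omega(\zeta)]}{\omega(\zeta)}. \label{Psi}
\end{equation}
If $\im\zeta>0$, then $\im\omega<0$, and
\[
\im\Psi=(-\im\omega)\big(|\omega|^{-2}-y\big)>0 .
\]
Thus $\Psi$ maps the upper half plane into itself. Comparing with Eq.~(\ref{mp}), we obtain the subordination relation
\begin{equation}
\omega(\zeta)=\omega_{\pi_y}(\Psi(\zeta)). \label{subord}
\end{equation}
Since $P$ has mean one, $\Psi(\zeta)/\zeta\to1$ as $\zeta\to i\infty$. By Nevanlinna's representation, for each real $x$ there is a probability measure $\theta_x$, weakly continuous in $x$, with
\begin{equation}
\frac1{\Psi(\zeta)-x}=\int\frac{\theta_x(du)}{\zeta-u}. \label{clark}
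\end{equation}

On the negative axis $-1<\omega<0$, so $\Psi$ is analytic and negative there. For $x>0$, Stieltjes inversion then shows that $\theta_x$ is carried by $[0,\infty)$. Letting $\zeta\uparrow0$ in Eq.~(\ref{clark}) gives
\[
\int\frac{\theta_x(du)}u=\frac1{x+b},\qquad b:=-\Psi(0^-)\ge0 .
\]
In particular $\theta_x$ has no atom at zero, and
\begin{equation}
k_x(du)=\frac xu\,\theta_x(du)+\frac b{x+b}\,\delta_0(du) \label{kernel}
\end{equation}
is a probability measure with mean $x$. The mixture $\tilde P=\int k_x\,\pi_y(dx)$ satisfies
\[
\omega_{\tilde P}(\zeta)=\int\frac{x\,\pi_y(dx)}{\Psi(\zeta)-x}=\omega(\zeta),
\]
by Eq.~(\ref{subord}). Hence $u\tilde P(du)=uP(du)$. Both $\tilde P$ and $P$ have mass one, so they are equal. This proves Eq.~(\ref{mart}), and Jensen's inequality gives the statement about convex functions.

For Eq.~(\ref{iso}) we use spectral averaging \cite{SW}. The imaginary part of the left side of Eq.~(\ref{clark}) has integral $-\pi$ over $x\in\mathbb R$, for every $\zeta$ in the upper half plane. The measure $\int\theta_x\,dx$ therefore has the same Poisson integral as Lebesgue measure, and so it is Lebesgue measure. Now
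\[
\int_Iu\,P(du)=\int\theta_x(I)\,x\,\pi_y(dx),\qquad0\le\theta_x(I)\le1,\qquad\int\theta_x(I)\,dx=|I| .
\]
The density of $x\,\pi_y(dx)$ is symmetric and decreasing about $1+y$. Under the last two constraints, the integral is therefore largest when $\theta_x(I)$ is replaced by the indicator of the centred interval of length $|I|$.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $\rho\ne\delta_0$ be a dense limit of networks whose weights obey Eq.~(\ref{weights}). Then $\rho$ is symmetric, with variance $m\in(0,1]$, and there is a coupling of $\lambda\sim\rho$ and $\lambda_{\rm w}\sim\rw$ such that
\begin{equation}
\E\big[\lambda^2\,\big|\,\lambda_{\rm w}\big]=m\,\lambda_{\rm w}^2 . \label{coupling}
\end{equation}
In particular, $\int\varphi(\lambda^2)\,d\rho\ge\int\varphi(m\lambda^2)\,d\rw$ for every convex $\varphi$. Away from the origin $\rho$ has a density, and
\begin{equation}
\rho(\lambda)\le\frac1{\pi|\lambda|},\qquad\int_{\operatorname{supp}\rho}|\lambda|\,d\lambda\ge4m . \label{shape}
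\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compare}, $\rho$ is a weak limit of symmetric measures $\mu$ of variance one. Hence it is symmetric and $m\le1$. The integrand defining $\omega_P$ is bounded and continuous, so the bound of Lemma~\ref{lem:disk} passes to the limit. The bound is also invariant under dilations. We may thus apply Lemma~\ref{lem:mart}, with $y=1$, to the law $P$ of $\lambda^2/m$. This gives Eq.~(\ref{coupling}).

By Eq.~(\ref{iso}), the measure $xP(dx)$ has a density bounded by $1/\pi$, and its support has Lebesgue measure at least $4$. At $x=\lambda^2/m$ this density equals $|\lambda|\rho(\lambda)$. Changing variables gives Eq.~(\ref{shape}).
\end{proof}

The semicircle law attains the first bound of Eq.~(\ref{shape}) at $|\lambda|=\sqrt2$, and it attains the second. The second bound strengthens the statement that the spectrum reaches $2\sqrt m$, since it shows that every gap pushes the edge further out. The variance $m$ can be smaller than one, because a vanishing fraction of the nodes may hold a finite share of the edges.

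\subsection{Networks with finite mean degree}

\begin{theorem}\label{thm:finite}
Consider any graph with mean degree $c\ge1$ and weights obeying Eq.~(\ref{weights}). If $f(\lambda)=\varphi(\lambda^2)$ with $\varphi$ convex and $\|f\|_*<\infty$, then
\begin{equation}
\E\int f\,d\rho_N\ge\int f\,d\rw-\frac{J_4\|f\|_*}{3c}. \label{smooth}
\end{equation}
Furthermore, for an absolute constant $C_0$,
\begin{align}
\E\max_{0\le s\le1}\big[\Lambda_{\rm w}(s)-\Lambda_N(s)\big]&\le C_0J_4\,c^{-1/4}, \label{major}\\
\E\int|\lambda|\,d\rho_N&\le\frac8{3\pi}+C_0J_4\,c^{-1/4}. \label{energy}
\end{align}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:disk} and \ref{lem:mart} give $\int\varphi(\lambda^2)\,d\mu\ge\int\varphi(\lambda^2)\,d\rw$ for every convex $\varphi$. Equation~(\ref{smooth}) follows from Lemma~\ref{lem:compare}(b).

Next let $f$ be $|\lambda|$, or $f_t(\lambda)=\min(\lambda^2,t)$ with $t\le4$. These are concave functions of $\lambda^2$. They are $4$-Lipschitz in $\lambda$, and $f''$ is a measure of total variation at most $16$. The convolution of $f$ with a Gaussian of variance $\epsilon^2$ is within $4\epsilon$ of $f$, and its norm $\|\cdot\|_*$ is at most $(8/\pi)\int u^2e^{-\epsilon^2u^2/2}du\le7\epsilon^{-3}$. With $\epsilon=c^{-1/4}$, Lemma~\ref{lem:compare}(b) gives
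\begin{equation}
\E\int f\,d\rho_N\le\int f\,d\mu+11J_4c^{-1/4}\le\int f\,d\rw+11J_4c^{-1/4}. \label{rough}
\end{equation}
This proves Eq.~(\ref{energy}).

In Eq.~(\ref{Lambda}), any $t>4$ gives a value of at least $4s\ge\Lambda_{\rm w}(s)$. For $t\le4$ we use $(\lambda^2-t)_+=\lambda^2-f_t$. It follows that
\begin{equation}
\max_s[\Lambda_{\rm w}(s)-\Lambda_N(s)]\le\Big|1-\frac{\Tr A^2}N\Big|+\max_{0\le t\le4}\int f_t\,d(\rho_N-\rw). \label{det}
\end{equation}
The first term has mean at most $(2J_4/Nc)^{1/2}$. For the second, note that $\int f_t\,d\rho_N=\int_0^t\rho_N(\lambda^2>u)\,du$. Group the weights according to the endpoint with the larger index. Resampling one group is a perturbation of rank at most two, which changes $\rho_N(\lambda^2>u)$ by at most $4/N$. By the Efron--Stein inequality this quantity has variance at most $8/N$. Hence
\[
\E\max_{t\le4}\Big|\int f_t\,d(\rho_N-\E\rho_N)\Big|\le4\sqrt{8/N}.
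\]
Since $N>c$, Eqs.~(\ref{rough}) and (\ref{det}) imply Eq.~(\ref{major}).
\end{proof}

The order $1/c$ in Eq.~(\ref{smooth}) cannot be improved. A regular graph with random signs has $\E\int\lambda^4d\rho_N=2-1/c$.

\subsection{Locally tree-like networks}

Signs do not affect the spectrum of a tree. The conditions on the odd moments can therefore be dropped when short cycles are rare.

\begin{corollary}
Let $N\to\infty$ along graphs whose mean degree tends to a finite $c$, and in which, for each fixed $\ell$, only $o(N)$ nodes lie on a cycle of length at most $\ell$. Let the weights be i.i.d.\ with $\E J^2=1$ and $J_4<\infty$; the case $J=1$ is allowed. Then the upper limits of the left sides of Eqs.~(\ref{major}) and (\ref{energy}) obey the same bounds.
\end{corollary}

\begin{proof}
Multiply the weights by independent random signs. The new matrix $\tilde A$ is covered by Theorem~\ref{thm:finite}, and $\Tr\tilde A^2=\Tr A^2$. In both matrices, delete the edges with $|J_{ij}|>L$, those meeting a node of degree above $L$, and those meeting a node on a cycle of length at most $\ell$. The expected rank of this change is at most $3cN/L+o(N)$ for $L\ge1$.

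The two pruned matrices have norm at most $L^2$. They have the same moments up to order $\ell$, because a closed walk of at most $\ell$ steps uses each edge an even number of times. Let $N\to\infty$, then $\ell\to\infty$, then $L\to\infty$. Polynomial approximation and the rank inequality show that the spectral averages of $A$ and $\tilde A$ differ by $o(1)$ in mean, for $f_t$ uniformly in $t\le4$, and for $\min(|\lambda|,L')$ with any fixed $L'$. Equation~(\ref{det}) then gives the first bound. The second follows from $|\lambda|-\min(|\lambda|,L')\le\lambda^2/L'$.
\end{proof}

The corollary covers the configuration models of Ref.~\cite{MS}, in the order of limits used there. It also covers locally tree-like networks with arbitrary degree correlations.

\subsection{Correlated and rectangular matrices}

Independence of the entries played no role in Lemmas~\ref{lem:disk} and \ref{lem:mart}. This gives the following extension.

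\begin{theorem}\label{thm:gauss}
Let $X$ be a real matrix with centred, jointly Gaussian entries, and let $\Gamma$ be the covariance matrix of the list of all its entries. Let $f(\lambda)=\varphi(\lambda^2)$ with $\varphi$ convex and $\|f\|_*<\infty$. If $X$ is symmetric of size $N$ and $\E\Tr X^2=N$, then
\begin{equation}
\frac1N\E\Tr\varphi(X^2)\ge\int\varphi\,d\pi_1-\frac{\|f\|_*\Tr\Gamma^2}{12N}.
\end{equation}
If $X$ has size $n_1\times n_2$, with $y=n_1/n_2\le1$ and $\E\Tr XX^T=n_1$, then
\begin{equation}
\frac1{n_1}\E\Tr\varphi(XX^T)\ge\int\varphi\,d\pi_y-\frac{\|f\|_*\Tr\Gamma^2}{6n_1}.
\end{equation}
\end{theorem}

\begin{proof}
In the symmetric case write $X=\sum_k\xi_kA_k$. Then $\Delta=\Tr\Gamma^2$, and Lemmas~\ref{lem:compare}(a), \ref{lem:disk} and \ref{lem:mart} give the claim.

In the rectangular case write $X=\sum_k\xi_kB_k$ and use the bipartite matrices $A_k$, for which $\Delta=4\Tr\Gamma^2$. We have
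\[
\Tr f\Big(\sum_k\xi_kA_k\Big)=2\Tr\varphi(XX^T)+(n_2-n_1)\varphi(0),
\]
and likewise $(n_1+n_2)\int f\,d\mu=2n_1\int\varphi\,dP'+(n_2-n_1)\varphi(0)$. The same three lemmas apply, now with ratio $y$.
\end{proof}

For i.i.d.\ entries, $\Tr\Gamma^2/n_1=1/n_2$. Whenever this ratio tends to zero, no choice of variances and correlations makes the squared singular values asymptotically less spread out, in the convex order, than the Marchenko--Pastur law.

\section{The case of equality}\label{sec:equal}

We now show that the inequalities are strict whenever the degrees fail to concentrate. A single spectral average, such as the mean of $|\lambda|$, therefore decides whether the semicircle law holds. The link between conditions (i) and (ii) below is essentially known \cite{GNT,Chin}, and we include a proof for completeness. The new statement is that (iii) implies them.

\begin{theorem}\label{thm:equal}
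Consider graphs with $c\to\infty$ and weights obeying Eq.~(\ref{weights}). Fix a continuous convex function $\varphi$ on $[0,\infty)$ that grows at most linearly and is not affine on $(0,4)$. The following are equivalent:

(i) $N^{-1}\sum_i|K_i/c-1|\to0$;

(ii) $\E\rho_N\to\rw$ weakly;

(iii) $\E\int\varphi(\lambda^2)\,d\rho_N\to\int\varphi(\lambda^2)\,d\rw$.
\end{theorem}

\begin{proof}
We have the representation
\[
\varphi(\lambda^2)=\varphi(0)+\varphi'(\infty)\lambda^2-\int_{(0,\infty)}f_t(\lambda)\,\varphi''(dt).
\]
The second moment of $\E\rho_N$ is one. Also $\E\int f_t\,d\rho_N\le\min(1,t)$, which is integrable against $\varphi''$. By dominated convergence, (ii) implies (iii).

Assume (iii), and let $\rho$ be a subsequential limit of $\E\rho_N$. The same argument shows that $\int f_t\,d(\rho-\rw)$ has zero integral against $\varphi''(dt)$. By Theorem~\ref{thm:limit} and Jensen's inequality,
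\[
\int f_t\,d\rho\le\int\min(mx,t)\,\pi_1(dx)\le\int f_t\,d\rw ,
\]
where $m=0$ if $\rho=\delta_0$. Both inequalities must therefore be equalities for some $t\in(0,4)$. The second forces $m=1$. The first then forces the kernel $k_x$ of Eq.~(\ref{kernel}) to be carried by $[t,\infty)$ for almost every $x\in(t,4)$. In particular, $b=0$.

For such an $x$, Eq.~(\ref{clark}) extends $\Psi$ analytically across $(-\infty,t)$. On this interval $\Psi<x$, and
\[
\Psi'(\zeta)=\frac{\int(\zeta-u)^{-2}\,\theta_x(du)}{\big[\int(\zeta-u)^{-1}\,\theta_x(du)\big]^2}\ge1 .
\]
So $\Psi(\zeta)-\zeta$ is nondecreasing on $[0,t)$, vanishes at $0$, and has a limit of at most $x-t$ as $\zeta\uparrow t$. Since $x$ can be taken arbitrarily close to $t$, we get $\Psi(\zeta)=\zeta$ on $[0,t)$, and hence everywhere. Equation~(\ref{subord}) gives $\rho=\rw$, which proves (ii).

Assume (ii). Then $\mu\to\rw$, and $\int(\lambda^2-4)_+\,d\mu=1-\int f_4\,d\mu\to0$. Fix $L\ge1$. At most $N/L$ nodes have $\kappa_i>L$, so Eq.~(\ref{kurt}) yields
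\[
\frac1N\sum_{i:\,\kappa_i>L}\kappa_i\le\frac4L+\int(\lambda^2-4)_+\,d\mu=\frac4L+o(1).
\]
Delete the edges meeting these nodes, keeping the normalization $1/\sqrt c$, and mark the new quantities with a prime. Then $\kappa_i'\le\min(\kappa_i,L)$ and $N^{-1}\sum_i\kappa_i'\ge1-8/L-o(1)$. The measure $\mu'$ is supported in $|\lambda|\le2\sqrt L$. The deletion compresses the matrix in Eq.~(\ref{block}), so it does not increase any singular value. Thus
\[
\frac2N\sum_i\kappa_i'^2=\int\lambda^4d\mu'\le\int\min(\lambda^4,16L^2)\,d\mu=2+o(1).
\]
Hence $N^{-1}\sum_i(\kappa_i'-1)^2\le16/L+o(1)$, and $N^{-1}\sum_i|\kappa_i-1|\le8/L+4/\sqrt L+o(1)$. Letting $L\to\infty$ gives (i).

Finally, let $g$ be the Cauchy transform of $\rw$, so that $1/g=z-g$. By Eq.~(\ref{qve}),
\[
g_i-g=g_ig\Big[\sum_js_{ij}(g_j-g)+(\kappa_i-1)g\Big].
\]
For $\im z\ge2$ we have $|g_i|,|g|\le1/2$. Summing over $i$ gives $\sum_i|g_i-g|\le\frac14\sum_i|g_i-g|+\frac38\sum_i|\kappa_i-1|$. Thus (i) implies $\mu\to\rw$, which is (ii).
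\end{proof}

Condition (i) holds when $\sigma^2/c^2\to0$, the regime in which Ref.~\cite{MS} conjectured the semicircle law. It can also hold when $\sigma^2/c^2$ stays positive. An example is the union of two regular graphs in which a fraction $\epsilon\to0$ of the nodes has degree close to $c/\sqrt\epsilon$. These nodes change the limit of the fourth moment but not the weak limit of the spectrum. Test functions that grow at most like $\lambda^2$ avoid this ambiguity.

\section{Directed networks and the circular law}\label{sec:dir}

Now let $C_{ij}\in\{0,1\}$, with $C_{ii}=0$, describe an arbitrary directed graph with $Nc$ arcs, $c\ge1$. Put $X_{ij}=C_{ij}J_{ij}/\sqrt c$ and $s_{ij}=C_{ij}/c$, so that $\sum_{ij}s_{ij}=N$. All weights are independent, including those on opposite arcs. The eigenvalues $\lambda_\alpha$ of $X$ are complex, and Schur's inequality gives
\begin{equation}
\E\sum_\alpha|\lambda_\alpha|^2\le\E\sum_{ij}X_{ij}^2=N. \label{schur}
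\end{equation}
Under the circular law, $|\lambda|^2$ is uniform on $[0,1]$. We compare the spectrum with this law through the functions
\begin{equation}
\varphi_R(x)=\int_0^R\ln_+\frac xr\,dr=\begin{cases}x,&x\le R,\\R+R\ln(x/R),&x>R,\end{cases}
\end{equation}
which are increasing, concave and $1$-Lipschitz.

\begin{theorem}\label{thm:dir}
For every such directed network with weights obeying Eq.~(\ref{weights}), and every $R\in(0,\infty]$,
\begin{equation}
\frac1N\E\sum_\alpha\varphi_R(|\lambda_\alpha|^2)\le\int_0^1\varphi_R(x)\,dx+25J_4\,c^{-1/7}. \label{dirmain}
\end{equation}
In particular,
\begin{equation}
\E\sum_\alpha|\lambda_\alpha|^2\le\Big(\frac12+25J_4\,c^{-1/7}\Big)\,\E\sum_{ij}X_{ij}^2. \label{half}
\end{equation}
Along any sequence of directed graphs with $c\to\infty$,
\begin{equation}
\limsup\frac1N\E\sum_\alpha|\lambda_\alpha|^\gamma\le\frac2{2+\gamma},\qquad0<\gamma\le2. \label{moments}
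\end{equation}
\end{theorem}

The constants $1/2$ and $2/(2+\gamma)$ are optimal, since the complete directed graph with Gaussian weights obeys the circular law \cite{CHNR}. The difference $\sum_{ij}X_{ij}^2-\sum_\alpha|\lambda_\alpha|^2$ is the squared norm of the strictly triangular part of the Schur form of $X$, a standard measure of non-normality. By this measure, a dense directed network with independent centred weights is asymptotically at least as non-normal as the Ginibre ensemble.

The proof needs only upper bounds on logarithmic potentials. It requires no estimate on small singular values, and no convergence of the eigenvalue distribution.

\subsection{The regularized logarithmic potential}

Fix $z\in\mathbb C$ and $\eta>0$, and put $r=|z|^2$. The matrix
\[
\begin{pmatrix}0&X-z\\(X-z)^*&0\end{pmatrix}
\]
is a deterministic matrix $A_0$ plus the adjacency matrix of an undirected network with $2N$ nodes and mean degree $c$. Let $\mu$ be the associated measure from section~\ref{sec:dense}, and set $\mathcal L=\int\ln(\lambda^2+\eta^2)\,d\mu$.

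The function $x\mapsto\ln(e^{2x}+\eta^2)$ is convex and increasing. Weyl's inequality \cite{Weyl} therefore bounds $\sum_\alpha\ln(|\lambda_\alpha-z|^2+\eta^2)$ by the corresponding sum over the singular values of $X-z$. Lemma~\ref{lem:compare}(b) and Eq.~(\ref{norms}) give
\begin{equation}
\frac1N\E\sum_\alpha\ln\big(|\lambda_\alpha-z|^2+\eta^2\big)\le\mathcal L+\frac{4J_4}{c\,\eta^4}. \label{weyl}
\end{equation}

At the spectral parameter $i\eta$, Eq.~(\ref{dyson}) reduces to the system of Refs.~\cite{CHNR,AEK3},
\begin{equation}
v_i=\frac{\eta+b_i}{D_i},\qquad u_i=\frac{\eta+a_i}{D_i},\qquad D_i=r+(\eta+a_i)(\eta+b_i),\qquad a_i=\sum_js_{ij}u_j,\qquad b_j=\sum_is_{ij}v_i. \label{system}
\end{equation}
Indeed, Brouwer's theorem on $[0,1/\eta]^{2N}$ provides a solution $(v,u)$, which is strictly positive. Let $M$ be the matrix whose $2\times2$ block at node $j$ has inverse
\[
\begin{pmatrix}i(\eta+a_j)&z\\\bar z&i(\eta+b_j)\end{pmatrix},
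\]
and whose other entries vanish. Since $C_{jj}=0$, it solves Eq.~(\ref{dyson}). Its imaginary part is negative definite, so it is the unique solution. Its diagonal entries are $-iv_j$ and $-iu_j$. Uniqueness shows that $(v,u)$ is continuous in $(r,\eta)$, and the analyticity of $M$ shows that it is smooth in $\eta$.

Put $Q_{ij}=s_{ij}v_iu_j$. Then
\begin{equation}
N\mathcal L=\sum_i\ln D_i-\sum_{ij}Q_{ij}. \label{potential}
\end{equation}
To see this, note that both sides have $\eta$-derivative $\sum_i(v_i+u_i)$, and both equal $2N\ln\eta+o(1)$ as $\eta\to\infty$. In particular, $\mathcal L=\mathcal L(r,\eta)$ depends on $z$ only through $r$.

\subsection{Comparison with regular networks}

For $\kappa\ge0$ define
\begin{equation}
\mathcal L_\kappa(r,\eta)=\max_{h\ge0}\Big\{\ln\big[r+(\eta+\sqrt\kappa\,h)^2\big]-h^2\Big\}. \label{Lk}
\end{equation}
The expression in braces is the form taken by Eq.~(\ref{potential}) for a regular network of degree $\kappa c$, with $h=\sqrt\kappa\,v_i$. The next lemma bounds any network by a union of regular ones with the same mean degree. The comparison holds only after integration over $r$.

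\begin{lemma}\label{lem:dir}
Let $I\subset(0,\infty)$ be a compact interval of positive length, and let $\eta=\eta(r)$ be positive and continuous on $I$. There are numbers $\bar\kappa_i\ge0$, with $N^{-1}\sum_i\bar\kappa_i=1$, such that
\begin{equation}
\int_I\mathcal L\,dr\le\frac1N\sum_i\int_I\mathcal L_{\bar\kappa_i}\,dr .
\end{equation}
\end{lemma}

\begin{proof}
The row and column sums of $Q$ are $p_i=a_iv_i$ and $q_i=b_iu_i$. Define the constants
\[
\Omega=\frac1N\int_I\sum_{ij}Q_{ij}\,dr,\qquad\kappa_i^+=\frac1\Omega\int_Ip_i\,dr,\qquad\kappa_i^-=\frac1\Omega\int_Iq_i\,dr,\qquad\bar\kappa_i=\frac{\kappa_i^++\kappa_i^-}2 .
\]
The $\bar\kappa_i$ have mean one. Define also the functions of $r$
\[
\tilde a_i=\sqrt{\kappa_i^+p_i},\qquad\tilde v_i=\sqrt{p_i/\kappa_i^+},\qquad\tilde b_i=\sqrt{\kappa_i^-q_i},\qquad\tilde u_i=\sqrt{q_i/\kappa_i^-},
\]
and $\tilde D_i=r+(\eta+\tilde a_i)(\eta+\tilde b_i)$. If row $i$ of $C$ is empty, then $a_i=\tilde a_i=p_i=0$, and the terms containing $\tilde v_i$ are omitted below. Empty columns are treated in the same way.

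The function $(x,x')\mapsto\ln[r+(\eta+e^x)(\eta+e^{x'})]$ is convex, and its gradient at $(\ln a_i,\ln b_i)$ is $(p_i,q_i)$. Moreover $a_i/\tilde a_i=\tilde v_i/v_i$ and $b_i/\tilde b_i=\tilde u_i/u_i$. Hence
\[
\ln D_i\le\ln\tilde D_i+p_i\ln\frac{\tilde v_i}{v_i}+q_i\ln\frac{\tilde u_i}{u_i}.
\]
Summing over $i$ and using $\ln x\le x-1$, we obtain
\begin{equation}
\sum_i\ln\frac{D_i}{\tilde D_i}\le\sum_{ij}Q_{ij}\ln\frac{\tilde v_i\tilde u_j}{v_iu_j}\le\sum_{ij}s_{ij}\tilde v_i\tilde u_j-\sum_{ij}Q_{ij}. \label{decouple}
\end{equation}
By construction $\int_I\tilde v_i^2\,dr=\int_I\tilde u_j^2\,dr=\Omega$, so $\int_I\tilde v_i\tilde u_j\,dr\le\Omega$. Since $\sum_{ij}s_{ij}=N$, the integral of the right side of Eq.~(\ref{decouple}) is at most $N\Omega-N\Omega=0$.

With $h_i^2=(p_i+q_i)/2$, Eq.~(\ref{potential}) now gives
\[
N\int_I\mathcal L\,dr\le\sum_i\int_I\big(\ln\tilde D_i-h_i^2\big)\,dr .
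\]
Finally, $(\tilde a_i+\tilde b_i)/2\le\sqrt{\bar\kappa_i}\,h_i$ by the Cauchy--Schwarz inequality. Thus $\tilde D_i\le r+(\eta+\sqrt{\bar\kappa_i}\,h_i)^2$, and the integrand is at most $\mathcal L_{\bar\kappa_i}$.
\end{proof}

\subsection{The moments of the eigenvalue distribution}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
By monotone convergence we may take $R<\infty$. Put $\delta=c^{-1/7}\le1$. From $\ln_+x\le\sqrt x$ we get $\varphi_R(x)\le2\sqrt{Rx}$. If $R\le\delta^2$, Eq.~(\ref{dirmain}) thus follows from Eq.~(\ref{schur}). Otherwise take $I=[\delta^2,R]$ and $\eta(r)^2=\delta^{5/2}r^{3/4}$. Then
\begin{equation}
\eta^2\le\delta^2r\ \text{ on }I,\qquad\int_I\frac{dr}{\eta^4}\le\frac2{\delta^6},\qquad\int_I\frac{\eta^2}{r^2}\,dr\le4\delta^2. \label{eta}
\end{equation}
We subtract $\mathcal L_0=\ln(r+\eta^2)$ from both sides of Eq.~(\ref{weyl}), average over $\arg z$, and integrate over $r\in I$.

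Consider the left side first. The angular average of $\ln(|\lambda-z|^2+\eta^2)$ is at least $\ln|\lambda|^2$, by subharmonicity in $z$. It is also at least $\mathcal L_0$, by subharmonicity in $\lambda$. With $x=|\lambda|^2/(1+\delta^2)$, an eigenvalue $\lambda$ therefore contributes at least
\[
\int_I\ln_+\frac xr\,dr=\varphi_R(x)-\varphi_{\delta^2}(x)\ge\varphi_R(|\lambda|^2)-\delta^2|\lambda|^2-2\delta|\lambda| .
\]
Using Eqs.~(\ref{schur}) and (\ref{eta}) and Lemma~\ref{lem:dir}, we arrive at
\begin{equation}
\frac1N\E\sum_\alpha\varphi_R(|\lambda_\alpha|^2)\le\frac1N\sum_i\int_I(\mathcal L_{\bar\kappa_i}-\mathcal L_0)\,dr+3\delta+\frac{8J_4}{c\,\delta^6}. \label{almost}
\end{equation}

It remains to bound $\mathcal L_\kappa-\mathcal L_0$. For $r\ge4\kappa$, the inequality $\ln(1+x)\le x$ gives
\[
\mathcal L_\kappa-\mathcal L_0\le\max_h\Big\{\frac{2\eta\sqrt\kappa\,h}r-\frac34h^2\Big\}=\frac{4\kappa\eta^2}{3r^2}.
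\]
For $r<4\kappa$ we use
\[
(\eta+\sqrt\kappa\,h)^2\le(1+\delta^{-1})\eta^2+(1+\delta)\kappa h^2\le2\delta r+(1+2\delta)\kappa h^2 ,
\]
which yields
\[
\mathcal L_\kappa-\mathcal L_0\le2\delta+\max_h\Big\{\ln\Big(1+\frac{\kappa h^2}r\Big)-h^2\Big\}=2\delta+\int_0^1\ln_+\frac{\kappa x}r\,dx .
\]
Here the maximum and the integral both equal $\ln(\kappa/r)-1+r/\kappa$ for $r<\kappa$, and both vanish otherwise. Integrating the two bounds and using Eq.~(\ref{eta}), we find
\[
\int_I(\mathcal L_\kappa-\mathcal L_0)\,dr\le\int_0^1\varphi_R(\kappa x)\,dx+14\,\delta\kappa .
\]
The right side is concave in $\kappa$, and the $\bar\kappa_i$ have mean one. By Jensen's inequality, the right side of Eq.~(\ref{almost}) is at most $\int_0^1\varphi_R(x)\,dx+(17+8J_4)\delta$. This proves Eq.~(\ref{dirmain}), and the case $R=\infty$ is Eq.~(\ref{half}).

For $a=\gamma/2\in(0,1)$, direct integration gives
\[
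x^a=a^2(1-a)\int_0^\infty\varphi_R(x)\,R^{a-2}\,dR .
\]
By concavity and Eq.~(\ref{schur}), the left side of Eq.~(\ref{dirmain}) is at most $\varphi_R(1)$, which is integrable against $R^{a-2}\,dR$. The reverse Fatou lemma bounds the upper limit in Eq.~(\ref{moments}) by $\int_0^1x^a\,dx=2/(2+\gamma)$.
\end{proof}

\section{Final remarks}\label{sec:final}

The classical laws of random matrix theory need not describe a dense heterogeneous network, but for the weights considered here they give sharp bounds on its spectrum. In the undirected case, the squared eigenvalues in any dense limit are obtained from those of the semicircle law with the same variance by adding noise of zero conditional mean. The kurtosis inequality of Ref.~\cite{MS} is the quadratic case of this statement. In the directed case, heterogeneity cannot raise the mean absolute moments of order at most two above their circular values.

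Three questions remain open. First, the bound $|\omega_P|\le1$ is a necessary condition on a dense limit. We do not claim that it is sufficient, and we have not characterized the functions $\Psi$ that arise from networks. Second, the exponents $1/4$ and $1/7$ come from smoothing, and we do not expect them to be optimal. Third, Theorem~\ref{thm:dir} uses test functions that are both concave in $|\lambda|^2$ and subharmonic in $\lambda$. We do not know whether the circular law is extremal for every increasing concave function of $|\lambda|^2$.

\end{document}
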